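# Workflow Search over Hidden Stage Decompositions: Minimax Regret up to a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many trials are needed to order $n$ milestones when each trial reveals one noisy return. The existing guarantee for workflow search assumes a suitable kernel on orders. We make an assumption on the task instead. The milestones split into hidden stages of size at most $k$, and the return is a sum of stage payoffs. Later stages do not affect earlier ones, and work completed in earlier stages never hurts later ones. Payoffs are otherwise arbitrary, and a milestone may depend on any number of others. Given $k$, the horizon $T$, and a bound $C$ on the total bias of the inner policy learner, our algorithm has expected regret $O(n^{7/2}\sqrt{N\Lambda T}+n^4N\Lambda C)$, where $N\asymp n!/(n-k)!$ and $\Lambda=\log(4NT)$. It runs in polynomial time for fixed $k$, and payoffs may change adversarially within a fixed decomposition. A lower bound matches this up to a factor $O(n^4\Lambda)$ for every $k$. For $k=1$ the regret is polynomial in $n$, while the usual GP-UCB guarantee is vacuous for $2^{n-1}$ rounds under every kernel whose confidence ball contains these tasks. A second algorithm gives polynomial regret for acyclic tasks in which failures propagate, provided each success raises the return by an inverse polynomial amount.

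**Keywords:** Reinforcement Learning, Workflow Search, Bandits over Permutations.

## 1. Introduction

The order of subtasks matters because subtasks depend on one another. A tool obtained early makes later work cheaper, and an opened door shortens later routes. An agent that searches over orders usually knows neither which dependencies exist nor how strong they are.

Jiang et al. (2026) formulate this search as a bi-level problem. An inner learner trains a policy to follow an order, called a workflow. An outer loop sees the resulting return and chooses the next workflow by GP-UCB. Their regret bound depends on the information gain of a given kernel, and they report the largest gains when the kernel's embedding reflects the structure of the task. This leaves open whether $n!$ workflows can be searched at polynomial cost when that structure has to be discovered.

We show that they can when the task decomposes into small hidden stages that help one another. There are three obstacles. First, even when every stage is a single milestone, a payoff can be any monotone function of up to $n-1$ progress flags, so we cannot afford to estimate the model. Second, delaying a milestone helps it and hurts its dependents, and the two effects can cancel in the return. Third, an improvement may require moving an unknown set of milestones at once.

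Our algorithm keeps weights on short statements about the decomposition. It uses them to generate a random path of small edits, evaluates one step of the path, and credits the outcome to the statements that support that step. The main inequality says that the true statements always earn, in expectation, a fixed fraction of the current optimality gap.

The paper makes the following contributions.

- **Formulation.** We define the *stage width* $k$ of a task. If each milestone's payoff is a function of the completed set, $k$ is at most the size of the largest strongly connected component of a dependency graph.
- **Algorithm.** Stage-repair workflow search (SR-WS) uses only scalar returns and the numbers $k$, $T$ and $C$. It runs in polynomial time for fixed $k$.
- **Theory.** The minimax regret at width $k$ is $\min\{T,\sqrt{NT}+NC\}$ up to a factor $O(n^4\Lambda)$ (Theorems 1 and 2). Thus monotone dependence between stages, however complex, costs only a fixed polynomial factor.
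- **Failures and kernels.** We extend polynomial regret to acyclic tasks with propagating failures and rewarded milestones (Theorem 3). We also show that the GP-UCB guarantee cannot cover even width one (Theorem 4).

## 2. Related Work

**Task decompositions.** Policy sketches supply the order of subtasks in advance (Andreas et al., 2017). Sohn et al. (2020) infer dependencies from observations of individual subtasks. The closest model to ours is that of Han et al. (2026), where each concept has a cost depending on the set already mastered. They study planning with known costs. They show that it is NP-hard in general and that topological orders are optimal when their transfer graph is acyclic. Zhuo et al. (2026) learn general episodic MDPs from total returns alone, with regret exponential in the horizon.

**Bandits over permutations.** Polynomial regret is known for objectives linear in positions (Ailon et al., 2014) and for Kendall-kernel priors, which are linear in pairwise comparisons (Deshwal et al., 2022). Set-dependent payoffs are linear in the $n2^{n-1}$ edges of the subset lattice, so linear bandits give regret $2^{n/2}\mathrm{poly}(n)\sqrt T$ (Bubeck et al., 2012). We know of no earlier subexponential regret bound for arbitrary monotone payoffs with unbounded in-degree, even in the acyclic case. Niazadeh et al. (2023) obtain approximate regret for submodular ranking, and Benadè et al. (2026) do so when a small neighborhood contains an improving move. TopRank (Lattimore et al., 2018) certifies precedences from per-item clicks. Our second algorithm uses the same idea with one scalar observation.

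**Online learning tools.** Playing a fixed point of learned modifications comes from swap-regret reductions (Blum and Mansour, 2007; Gordon et al., 2008). We approximate it by averaging iterates, as in Zhang et al. (2024). We also use adjacent interchange (Smith, 1956), threshold rounding (Hazan and Kale, 2012), and randomly truncated telescoping sums (Rhee and Glynn, 2015). The logarithmic barrier and the bonus protecting small weights are adapted from corralling (Agarwal et al., 2017; Foster et al., 2020).

The new ingredient is the path construction with its credit rule. It reduces a nonparametric class of returns to online linear optimization in $O(nN)$ variables.

## 3. Problem Formulation

Let $n\ge2$, and let $\mathcal W$ be the set of all orders of $[n]$. In an episodic MDP with returns in $[0,1]$, let $f(w)$ be the best expected return among policies that follow the order $w$. Write $S_j(w)$ for the set of milestones preceding $j$. We say that $a$ *overtakes* $b$ when $b$ immediately precedes $a$ and the two are exchanged.

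**Definition 1 (Stage width).** A function $f:\mathcal W\to[0,1]$ is *compatible* with an ordered partition $(V_1,\dots,V_h)$ of $[n]$ if $f=\sum_l f^l$ for real functions $f^l$ with the following properties. Whenever $a\in V_i$ overtakes $b\in V_l$ and $i\le l$:

- **(D1)** no summand other than $f^l$ changes;
- **(D2)** if $i<l$, then $f^l$ does not decrease.

The *width* of $f$ is the least $k$ for which $f$ is compatible with a partition into stages of size at most $k$.

We write $a\prec b$ if $a$ lies in a strictly earlier stage than $b$, and $V_{<l}=\bigcup_{i<l}V_i$. Every function has width at most $n$.

The main example is a task whose payoffs depend on the progress flags:

$$f(w)=\sum_{j=1}^n c_j\big(S_j(w)\big).\tag{1}$$

Draw an arc $a\to j$ if $c_j(S)$ depends on whether $a\in S$. Add the reverse arc if adding $a$ to $S$ can lower $c_j(S)$. Take the strongly connected components in topological order, and set $f^l=\sum_{j\in V_l}c_j$. Exchanging adjacent $a$ and $b$ changes only $S_a$ and $S_b$, and $a\prec b$ excludes the arc $b\to a$. Hence (D1) and (D2) hold. In particular, monotone payoffs with acyclic dependencies have width one.

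**Feedback.** A partition with stages of size at most $k$ is fixed and hidden. In round $t$, the environment chooses a compatible $f_t$, possibly depending on earlier rounds, and the learner chooses $w_t$. After seeing $w_t$, the environment fixes a bias $\xi_t$ and returns $Y_t\in[0,1]$ with conditional mean $f_t(w_t)+\xi_t$. The bias represents imperfect inner training, and we assume $\sum_{t\le T}|\xi_t|\le C$ almost surely. The regret is

$$\mathrm{Reg}_T=\max_{w\in\mathcal W}\ \mathbb E\sum_{t=1}^T\big(f_t(w)-f_t(w_t)\big).$$

**Propagating failures.** We also consider a fixed, nonadditive task under the same feedback. An unknown acyclic graph $G$ has $m$ arcs. When attempted, milestone $j$ succeeds with probability $p_j$, a nondecreasing function of the set of its parents that have already *succeeded*. If $X$ is the final set of successes, then $f(w)=\mathbb E\Psi(X)$. Here $\Psi$ takes values in $[0,1]$ and satisfies

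$$\Psi(X\cup\{j\})-\Psi(X)\ge\nu>0\qquad(j\notin X).\tag{2}$$

For example, $\Psi(X)=|X|/n$ has $\nu=1/n$.

## 4. Methodology

A fixed small neighborhood cannot guarantee progress. Split $\{2,\dots,n-1\}$ into hidden sets $A$ and $B$. Pay two units for each member of $A$ before $n$, two for each member of $B$ after $1$, and one if $n$ precedes $1$. After rescaling, this task has width one. Every improvement on the identity order has the form $(A,n,1,B)$, and there are $2^{n-2}$ choices of $A$. SR-WS therefore learns which sets to move.

### 4.1. Weights on Candidate Stages

Let $\mathcal Q$ be the set of nonempty lists of at most $k$ distinct milestones. Put $N=|\mathcal Q|$ and $(n)_k=n!/(n-k)!$, so that $(n)_k\le N\le3(n)_k$. The algorithm keeps a positive weight on each of the following statements:

- $y_q$, for $q\in\mathcal Q$: the list $q$ is a stage, in its best internal order;
- $y_{q,a}$, for $a\notin q$: in addition, $a$ belongs to an earlier stage;
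- $y_{a\to b}$, for $a\ne b$: the relation $a\prec b$ holds.

There are at most $D:=2nN$ coordinates. For $a\in q$, the symbol $y_{q,a}$ means $y_q$. Let $\mathcal P$ be the polytope of vectors with coordinates in $[0,1]$ that satisfy

$$y_{q,a}\le y_q,\qquad \sum_q y_q\le n,\qquad \sum_q\,(y_{q,a}-y_{q,b})^+\le n\,y_{a\to b}.\tag{3}$$

The initial point $y^1\in\mathcal P$ has $y_q=y_{q,a}=n/N$ and $y_{a\to b}=1$.

### 4.2. Repair Paths

Let $L_0=\binom n2$ and $L=2L_0+1\le n^2$. Given a workflow $w$ and a positive $y\in\mathcal P$, a *repair path* $w=v_0,v_1,\dots,v_L$ is drawn as follows.

Choose the list $q$ with probability $y_q/n$. With the remaining probability, all steps are idle. Given $q$, put $x_a=y_{q,a}/y_q$. Independently draw $\tau$ uniformly from $[1/2,1]$ and an integer $R\ge1$ with $\Pr(R\ge r)=2^{1-r}$. Define the increasing sets

$$U_r=\{a\notin q:\ x_a\ge2^{-r}\tau\},\qquad r\ge0.$$

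The path has three phases.

1. **Sort.** Arrange the milestones into these groups, in order: $U_0$, the members of $q$, $U_1\setminus U_0,\dots,U_R\setminus U_{R-1}$, and the rest. In each step, a member of an earlier group overtakes a member of a later group.
2. **Reorder.** In one step, put the members of $q$, which are now consecutive, into the order $q$.
3. **Pass.** The members of $U_R\setminus U_0$, one at a time from left to right, overtake all members of $q$.

The first and third phases are each padded with idle steps to length $L_0$.

To *sample* a path, choose $s\in[L]$ and $\varsigma\in\{\pm1\}$ uniformly. Return $v_s$ if $\varsigma=+1$ and $v_{s-1}$ otherwise. Let $K_y$ be the Markov kernel that draws a repair path and samples it. The returned index is at least $s$ with probability

$$\alpha_s=(L-s+\tfrac12)/L.$$

This exceeds $1/2$ in the sort phase, equals $1/2$ at the reorder step, and is below $1/2$ in the pass phase.

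### 4.3. Credit for a Step

For a coordinate $e$, let $\iota_e$ be its unit vector divided by $y_e$. Step $s$ receives the following credit vector.

| Step | Credit $z_s$ |
|---|---|
| Sort, $a$ overtakes $b\in q$ | $\alpha_s\,\iota_{q,a}$ |
| Sort, $a$ overtakes $b\notin q$ | $\alpha_s\,\iota_{a\to b}$ |
| Reorder | $\frac12\,\iota_q$ |
| Pass, $a$ overtakes $b\in q$ | $\frac12\,\iota_{q,a}-(\frac12-\alpha_s)\,\iota_{b\to a}$ |
| Idle | $0$ |

A reorder can look harmful until the prerequisites of $q$ have passed. The pass steps therefore give the list coordinates the same coefficient $1/2$, and a pair coordinate pays the difference. Every non-idle step satisfies

$$\langle z_s,y\rangle=\alpha_s,\qquad \sum_e y_e|z_{s,e}|\le1.\tag{4}$$

### 4.4. SR-WS Algorithm

Set

$$\Lambda=\log(4NT),\qquad \eta=\frac1L\min\Big\{\frac1{2(1+4C)},\sqrt{\frac{D\Lambda}{T}}\Big\},\qquad \mathcal B(u,y)=\sum_e\Big(\frac{u_e}{y_e}-1-\log\frac{u_e}{y_e}\Big).$$

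**Algorithm 1: SR-WS.** Input: $n,k,T,C$. Start from $y^1$ and $\rho_0=0$. For $t=1,\dots,T$:

1. Draw $i$ uniformly from $\{0,\dots,\lceil\sqrt T\rceil-1\}$. Apply $K_{y^t}$ to the identity order $i$ times to obtain $\bar w_t$. This uses no evaluations.
2. Draw a repair path from $(\bar w_t,y^t)$ and sample it. Let $w_t$ be the result, $\varsigma_t$ the sign, and $z^t$ the credit of the sampled step.
3. Run $w_t$, observe $Y_t$, and set $\hat g_t=L\varsigma_t(2Y_t-1)z^t$.
4. Set $\rho_{t,e}=\max\{\rho_{t-1,e},1/y^t_e\}$ and $b_t=4LC(\rho_t-\rho_{t-1})$.
5. Update $y^{t+1}=\arg\max_{y\in\mathcal P}\ \eta\langle\hat g_t+b_t,y\rangle-\mathcal B(y,y^t)$.

Each round draws at most $\lceil\sqrt T\rceil$ paths and solves one convex program. With auxiliary variables for the positive parts in (3), the program has $O(n^2N)$ variables and linear constraints.

### 4.5. A Rule for Propagating Failures

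This rule maintains an acyclic graph $H$, initially empty, and scores $Z_{aj}$, initially zero.

A *probe* of a topological order $w$ of $H$ chooses $j,s\in[n]$ independently and uniformly. Let $a_1,\dots,a_r$ be, in order, the milestones after $j$ that are not reachable from $j$ in $H$. If $s>r$, the probe returns $w$. Otherwise it *tests* the pair $(a_s,j)$:

- Form $w^-_{j,s}$ by moving $a_1,\dots,a_{s-1}$ directly before $j$ and $a_s$ directly after $j$.
- Form $w^+_{j,s}$ by then letting $a_s$ overtake $j$.
- Return $w^\varsigma_{j,s}$ for a uniform sign $\varsigma$.

Both are topological orders of $H$, because only $j$ and its descendants are overtaken.

**Algorithm 2.** Put $\ell=\log(2n^2T)$ and $\theta=4\sqrt{T\ell}/n+4\ell$. In each round, start from a topological order of $H$, apply $i\ge1$ successive probes with probability $2^{-i}$, and run the result. If the last probe tested $(a,j)$ with sign $\varsigma$, add $\varsigma Y_t$ to $Z_{aj}$. If now $Z_{aj}>\theta+C$, add the arc $a\to j$ to $H$.

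## 5. Convergence Analysis

For a compatible $f$, write $d_s=f(v_s)-f(v_{s-1})$ along a repair path from $(w,y)$, and define

$$g^f(w,y)=\mathbb E\sum_{s=1}^L d_sz_s,\qquad g_t=g^{f_t}(\bar w_t,y^t).$$

Fix a comparator $w^\star=(q_1,\dots,q_h)$, where $q_l$ is an ordering of $V_l$. Let $u^\star$ equal one on the following coordinates and zero elsewhere: each $q_l$, each $(q_l,a)$ with $a\in V_{<l}$, and each $a\to b$ with $a\prec b$. Then $u^\star\in\mathcal P$, because $h\le n$ and $u^\star_{q_l,a}>u^\star_{q_l,b}$ implies $a\prec b$.

**High-level proof sketch.** (i) The algorithm's own weights earn almost no credit, since $\bar w_t$ is nearly stationary. (ii) The true weights $u^\star$ earn at least the optimality gap divided by $2n$. (iii) Mirror ascent bounds the difference between these two totals, and hence the regret.

**Scope of the assumptions.** All orders must be executable, although bad ones may earn nothing. The algorithm must be given upper bounds $k$ and $C$. Travel costs that depend on the immediately preceding milestone need not have small width.

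Complete proofs are in Appendix A.

### 5.1. Key lemmas

In Lemmas 1–4, $f$ is compatible with the partition and $y\in\mathcal P$ is positive.

**Lemma 1 (Interchange and locality).** *(i) When $a$ overtakes $b$, $f$ does not decrease if $a\prec b$ and does not increase if $b\prec a$. (ii) The value $f^l(w)$ is determined by how $w$ orders the pairs $\{a,b\}$ with $a\in V_{<l}\cup V_l$ and $b\in V_l$.*

**Lemma 2 (Credit of the current weights).** *For every $w$, $\ \langle g^f(w,y),y\rangle=(K_yf)(w)-f(w)$.*

**Lemma 3 (Credit of the true weights).** *For every $w$,*

$$\langle g^f(w,y),u^\star\rangle\ \ge\ \frac{f(w^\star)-f(w)}{2n}.$$

**Lemma 4 (Bounded expected credit).** *Every coordinate of $g^f(w,y)$ has absolute value at most $4$.*

**Lemma 5 (Mirror ascent under bias).** *For $u=(1-1/T)u^\star+y^1/T$,*

$$\mathbb E\sum_{t=1}^T\langle g_t,u-y^t\rangle\le3L\sqrt{D\Lambda T}+2LD\Lambda+18LD\Lambda C.$$

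### 5.2. Main theorems

**Theorem 1 (Regret at stage width $k$).** *Suppose all $f_t$ are compatible with one unknown partition into stages of size at most $k$, and the total bias is at most $C$. Then SR-WS satisfies*

$$\mathrm{Reg}_T\le20\,n^{7/2}\sqrt{N\Lambda T}+72\,n^4N\Lambda\,C.$$

*Sketch.* Lemma 3 converts regret into the credit of $u^\star$. Lemmas 4 and 5 compare this with the credit of $y^t$, which telescopes by Lemma 2.

**Corollary 1 (End-to-end regret).** *Let $f$ be fixed, with width at most $k$. In round $t$, let an inner learner run one episode of a policy that follows $w_t$ and has expected return $J_t$. Suppose that, for adaptively chosen workflows, $\sum_t(f(w_t)-J_t)\le C$ with probability at least $1-\delta$. Then $\mathbb E\sum_t(\max_wf(w)-J_t)$ is at most the bound of Theorem 1 plus $C+\delta T$.*

An inner learner with $\tilde O(\sqrt T)$ regret thus gives $\tilde O(\sqrt T)$ regret over all episodes. Theorem 1 also covers a fixed-budget inner loop like that of Jiang et al. (2026): if each evaluation has bias at most $\Delta$, take $C=T\Delta$. A uniformly chosen $w_t$ is then $\varepsilon$-optimal in expectation, for $T$ and $1/\Delta$ polynomial in $N$ and $1/\varepsilon$.

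**Theorem 2 (Lower bound).** *There is a universal $c>0$ with the following property. For all $1\le k\le n$, $T\ge1$ and $C\ge0$, every algorithm has*

$$\mathrm{Reg}_T\ge c\,\min\big\{T,\ \sqrt{(n)_kT}+(n)_kC\big\}$$

*on some fixed task of width at most $k$ with total bias at most $C$. For $k<n$, the same holds with $\binom nk$ in place of $(n)_k$ on tasks of the form (1) with nondecreasing payoffs.*

*Sketch.* A hidden final stage embeds a bandit with $(n)_k$ arms.

**Theorem 3 (Propagating failures).** *On every propagating-failure task satisfying (2), with total bias at most $C$, Algorithm 2 has*

$$\mathrm{Reg}_T\le1+\frac{4mn^2}{\nu}(2\theta+2C+1)=1+O\Big(\frac m\nu\big(n\sqrt{T\ell}+n^2(\ell+C)\big)\Big).$$

*Sketch.* Regret makes the scores of true arcs rise, and each score stops changing once its arc is certified.

**Theorem 4 (No kernel covers width one).** *Let $\kappa$ be any kernel on $\mathcal W$ whose reproducing kernel Hilbert space contains every width-one task with norm at most $B$. Run GP-UCB with zero prior mean, noise parameter $\lambda>0$ and $\beta_t\ge B^2$, on exact returns. There is a width-one task such that, for all $T\le2^{n-1}$,*

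$$\sum_{t=1}^T2\sqrt{\beta_t}\,\sigma_{t-1}(w_t)\ge\frac T2\qquad\text{and}\qquad \mathrm{Reg}_T\ge\frac{T-1-13\lambda B^2}{8n}.$$

*Sketch.* Differences of width-one tasks can hide a spike at any of $2^{n-1}$ sets, so some posterior variance stays large.

The first sum is the quantity that the information-gain analysis bounds from above (Srinivas et al., 2010; Jiang et al., 2026). That guarantee is therefore linear in $T$ throughout this range. The second inequality shows that the actual regret becomes exponential in $n$ unless $\lambda B^2$ is itself exponential.

## 6. Conclusion

Under monotone dependence between additive stages, the size of the largest hidden stage governs the cost of workflow search. Up to polynomial factors, the $n!$ workflows behave like $n!/(n-k)!$ arms, and neither a kernel nor a dependency graph has to be supplied. We have not determined the exact polynomial overhead. Adapting to unknown $k$ and $C$ also remains open.

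## Appendix A. Proofs for Section 5

### Proof of Lemma 1

For (i), the case $a\prec b$ follows from (D1) and (D2). If $b\prec a$, apply that case to the reverse swap.

For (ii), any two workflows are joined by adjacent swaps of pairs that they order differently. By (D1), a swap can change $f^l$ only if one member of the pair lies in $V_l$ and the other lies in $V_{<l}\cup V_l$. ∎

### Proof of Lemma 2

Given the path, the sampled workflow has expected value $f(w)+\sum_s\alpha_sd_s$. Idle steps have $d_s=0$. All other steps have $\alpha_s=\langle z_s,y\rangle$ by (4). Take the expectation over the path. ∎

### Proof of Lemma 3

We split $\sum_sd_s\langle z_s,u^\star\rangle$ according to the type of coordinate.

**Step 1: Pair coordinates.** Suppose $a$ overtakes $b$. In a sort step, the coordinate $a\to b$ contributes only if $a\prec b$. Then $d_s\ge0$ by Lemma 1, and the coefficient is positive. In a pass step, the coordinate $b\to a$ contributes only if $b\prec a$. Then $d_s\le0$, and the coefficient is negative. All these contributions are nonnegative, and we discard them.

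The remaining coordinates contribute only when $q=q_l$ for some $l$. Condition on $q=q_l$ and on $\tau$. Let $\phi_r$ be the value of $f^l$ on any workflow that begins with $U_r$, in any order, followed by the list $q$. This is well defined by Lemma 1(ii). Every $x_a$ is positive, so $U_r=[n]\setminus V_l$ for all large $r$. For those $r$, Lemma 1(ii) gives $\phi_r=f^l(w^\star)$.

**Step 2: Sort and reorder.** The sort phase never swaps two members of $V_l$. By (D1) and (D2), $f^l$ can increase in this phase only when some $a\in V_{<l}$ overtakes a member of $V_l$. These are exactly the sort steps in which a list coordinate of $u^\star$ receives credit. In each of them, $d_s$ is nonnegative and equals the change in $f^l$. The contribution is

$$\frac{\alpha_sd_s}{y_{q,a}}\ge\frac{d_s}{2y_q}.$$

The reorder step is a composition of adjacent swaps within $V_l$. Its increment $d_s$, which may have either sign, therefore also equals the change in $f^l$. It contributes exactly $d_s/(2y_q)$, and afterwards $f^l=\phi_0$. Together, the two phases contribute at least

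$$\frac{\phi_0-f^l(w)}{2y_q}.\tag{5}$$

**Step 3: Pass.** Fix $1\le r\le R$. While the members of $U_r\setminus U_{r-1}$ pass, $f^l$ moves from $\phi_{r-1}$ to $\phi_r$. It changes only when the passing milestone $a$ lies in $V_{<l}$, and these are exactly the steps with $u^\star_{q,a}=1$. In them, $d_s$ is nonnegative and equals the change in $f^l$.

Since $a\notin U_{r-1}$, we have $y_{q,a}=x_ay_q<2^{1-r}y_q$. This group therefore contributes at least

$$2^{r-1}\,\frac{\phi_r-\phi_{r-1}}{2y_q}.\tag{6}$$

**Step 4: Averaging.** The term (6) is present with probability $\Pr(R\ge r)=2^{1-r}$, and the $\phi_r$ do not depend on $R$. Adding (5), the conditional expected contribution is at least

$$\frac1{2y_q}\Big(\phi_0-f^l(w)+\sum_{r\ge1}(\phi_r-\phi_{r-1})\Big)=\frac{f^l(w^\star)-f^l(w)}{2y_q}.$$

Multiply by $\Pr(q=q_l)=y_{q_l}/n$ and sum over $l$. ∎

### Proof of Lemma 4

We have $|d_s|\le1$ and $|z_{s,e}|\le1/y_e$. It suffices to show that the expected number of steps crediting $e$ is at most $4y_e$.

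**Coordinate $q$.** The expected number is $y_q/n$.

**Coordinate $(q,a)$.** At most $k$ steps credit it, and only if $q$ is chosen and $a\in U_R$. The variable $2^{-R}\tau$ is uniform on $(0,1/2]$, so $\Pr(a\in U_R\mid q)\le2x_a$. The expected number is at most $2ky_{q,a}/n\le2y_{q,a}$.

**Coordinate $a\to b$.** Condition on $q$. There are three cases.

- If $b\in q$, no step credits the coordinate.
- If $a\in q$ and $b\notin q$, at most one sort step and one pass step credit it. Both require $b\notin U_0$, which has probability at most $2(1-x_b)=2(x_a-x_b)$.
- If $a,b\notin q$, at most one step credits it. This requires $2^{-r}\tau\in(x_b,x_a]$ for some $0\le r\le R$. Level $r$ is used with probability at most $2^{1-r}$, and its threshold has density $2^{r+1}$ on $[2^{-r-1},2^{-r}]$. These intervals have disjoint interiors, so the probability is at most $4(x_a-x_b)^+$.

In every case the conditional expected number is at most $4(x_a-x_b)^+$. Averaging over $q$ and using (3) gives

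$$\frac4n\sum_q(y_{q,a}-y_{q,b})^+\le4y_{a\to b}.\qquad∎$$

### Proof of Lemma 5

**Step 1: The bonus.** If $b_{t,e}>0$, then $y^t_e=1/\rho_{t,e}$ and $y^t_eb_{t,e}=4LC(1-\rho_{t-1,e}/\rho_{t,e})$. Write $\rho_e=\rho_{T,e}$. Using $1-x\le\log(1/x)$ for $t\ge2$, and $\rho_{1,e}\ge1$, we obtain

$$y^t_eb_{t,e}\le4LC,\qquad \sum_ty^t_eb_{t,e}\le4LC(1+\log\rho_e),\qquad \sum_tb_{t,e}=4LC\rho_e.\tag{7}$$

**Step 2: One update.** Put $\gamma_e=\eta y^t_e(\hat g_{t,e}+b_{t,e})$ and $\zeta_e=y^{t+1}_e/y^t_e$. By (4), $\sum_ey^t_e|\hat g_{t,e}|\le L$. With (7), this gives $|\gamma_e|\le\eta L(1+4C)\le1/2$.

First-order optimality of $y^{t+1}$ and the three-point identity for $\mathcal B$ yield

$$\eta\langle\hat g_t+b_t,u-y^t\rangle\le\mathcal B(u,y^t)-\mathcal B(u,y^{t+1})+\sum_e\big[(\gamma_e-1)(\zeta_e-1)+\log\zeta_e\big].$$

Maximizing over $\zeta_e>0$ bounds each bracket by $-\gamma_e-\log(1-\gamma_e)\le\gamma_e^2$. The brackets also have a nonnegative sum, since $y^t$ is feasible in the update. Hence the ratios $\zeta_e$ are bounded away from zero, and all expectations below exist.

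**Step 3: Summation.** We have $y^1_e/T\le u_e\le u^\star_e+y^1_e$. The vector $u^\star$ has at most $n^2$ nonzero list coordinates, so $\sum_eu^\star_e/y^1_e\le nN+n^2\le D$. Therefore $\mathcal B(u,y^1)\le D(1+\log T)\le D\Lambda$.

By (7) and $8\eta LC\le1$,

$$\frac1\eta\sum_e\gamma_e^2\le2\eta L^2+2\eta\sum_e(y^t_eb_{t,e})^2\le2\eta L^2+\langle b_t,y^t\rangle.$$

Sum Step 2 over $t$, move the bonus to the right side, and apply (7):

$$\sum_t\langle\hat g_t,u-y^t\rangle\le\frac{D\Lambda}\eta+2\eta L^2T+4LC\sum_e\big[2(1+\log\rho_e)-u_e\rho_e\big].\tag{8}$$

**Step 4: Removing the bias.** Let $\tilde g_t=\hat g_t-2L\varsigma_t\xi_tz^t$. Given the past, $f_t$ and the path, its mean is

$$\frac1L\sum_s\frac L2\big[(2f_t(v_s)-1)-(2f_t(v_{s-1})-1)\big]z_s=\sum_sd_sz_s.$$

Thus $\mathbb E\langle\tilde g_t,u-y^t\rangle=\mathbb E\langle g_t,u-y^t\rangle$.

By (4), $|\langle z^t,u-y^t\rangle|\le1+\sum_eu_e\rho_e$. Replacing $\hat g_t$ by $\tilde g_t$ in (8) therefore adds at most $2LC(1+\sum_eu_e\rho_e)$. Together with the last term of (8), this gives

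$$2LC+2LC\sum_e\big[4(1+\log\rho_e)-u_e\rho_e\big].$$

Each bracket is maximized at $\rho_e=4/u_e$, where it equals $4\log(4/u_e)$. Since $u_e\ge1/(NT)$, this is at most $4\Lambda$. The whole expression is at most $10LD\Lambda C$.

Finally, the choice of $\eta$ gives

$$\frac{D\Lambda}\eta+2\eta L^2T\le3L\sqrt{D\Lambda T}+2L(1+4C)D\Lambda.$$

Adding the two bounds and taking expectations proves the lemma. ∎

### Proof of Theorem 1

By Lemma 1(i), sorting a workflow by stages, while keeping the order within each stage, lowers no $f_t$. It therefore suffices to compare with a fixed $w^\star=(q_1,\dots,q_h)$.

Let $I=\lceil\sqrt T\rceil$, and condition on the past and on $f_t$. The mean of $f_t(w_t)-f_t(\bar w_t)$ is

$$\frac1I\sum_{i=0}^{I-1}\big(K_{y^t}^{i+1}f_t-K_{y^t}^if_t\big)(\mathrm{id})=\frac{(K_{y^t}^If_t)(\mathrm{id})-f_t(\mathrm{id})}{I}.$$

By Lemma 2, this is also the mean of $\langle g_t,y^t\rangle$. Hence

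$$E:=\mathbb E\sum_t\langle g_t,y^t\rangle=\mathbb E\sum_t\big(f_t(w_t)-f_t(\bar w_t)\big)\le\sqrt T.$$

Lemma 4 gives $\sum_t\langle g_t,u^\star-u\rangle=\frac1T\sum_t\langle g_t,u^\star-y^1\rangle\le4D$. Apply Lemma 3 at $\bar w_t$, and then Lemma 5:

$$\begin{aligned}
\mathbb E\sum_t\big(f_t(w^\star)-f_t(w_t)\big)&\le2n\,\mathbb E\sum_t\langle g_t,u^\star\rangle-E\\
&\le2n\Big(3L\sqrt{D\Lambda T}+2LD\Lambda+18LD\Lambda C+4D+\sqrt T\Big).
\end{aligned}$$

If $D\Lambda>T$, the theorem follows from $\mathrm{Reg}_T\le T\le\sqrt{D\Lambda T}$. Otherwise $D\Lambda\le\sqrt{D\Lambda T}$. Since $L\ge3$, the display is then at most $14nL\sqrt{D\Lambda T}+36nLD\Lambda C$. Substitute $L\le n^2$ and $D=2nN$. ∎

### Proof of Corollary 1

Take $\xi_t=J_t-f(w_t)\le0$. Consider a modified process that switches to optimal inner policies from the first round in which the budget $C$ would be exceeded. Theorem 1 applies to it, and its inner shortfall is at most $C$. The two processes agree with probability at least $1-\delta$, and the end-to-end regret always lies in $[0,T]$. ∎

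### Proof of Theorem 2

Let $A=(n)_k\ge2$. For a list $q$ of length $k$, let $\chi_q(w)$ indicate that $w$ ends with $q$. Make the members of $q$ the last stage and all other milestones singleton stages. Swapping two nonmembers does not change $\chi_q$. If a nonmember overtakes a member, then $\chi_q$ was zero before the swap. So $\chi_q$ and $\frac12+\varepsilon\chi_q$, for $0\le\varepsilon\le\frac12$, have width at most $k$.

**Noise.** With Bernoulli returns, the tasks $\frac12+\varepsilon\chi_q$ form an $A$-armed bandit whose arms are the suffixes. One arm has mean $\frac12+\varepsilon$ and the others have mean $\frac12$. For this family and a suitable $\varepsilon$, Auer et al. (2002, Theorem 5.1 and Appendix A) prove expected regret $\Omega(\min\{T,\sqrt{AT}\})$. This also covers $C<1$, since $\min\{T,A\}\le\sqrt{AT}$.

**Bias.** Let $C\ge1$. We use a standard masking argument, as in Bogunovic et al. (2021). Take $f=\chi_q$, and report zero on the first $\lfloor C\rfloor$ optimal plays. Put $T'=\min\{T,\lfloor A\lfloor C\rfloor/2\rfloor\}$, which is at least $\min\{T,AC/8\}$.

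Fix the learner's random seed and run it for $T'$ rounds on all-zero feedback. Each of the $\lfloor A/2\rfloor$ least played suffixes is played at most

$$\frac{T'}{\lceil A/2\rceil+1}\le\min\{T'/2,\lfloor C\rfloor\}$$

times. If $q$ is one of them, the real run coincides with this run for $T'$ rounds and has regret at least $T'/2$. Averaging over $q$ and the seed gives regret at least $T'/6$. The larger of the noise and bias bounds proves the first claim.

**Nondecreasing payoffs.** For a set $V$ of size $k<n$, define

$$c_j(S)=\mathbf 1\big[S\cap V\ne\emptyset\ \text{ or }\ S\supseteq[n]\setminus V\big]\quad(j\in V),$$

and let the other payoffs be zero. All dependency arcs end in $V$, so every strongly connected component has size at most $k$. The payoffs sum to $k-1+\mathbf 1[V\text{ fills the last }k\text{ positions}]$. After scaling and shifting by a constant, both arguments apply with $A=\binom nk$. ∎

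### Proof of Theorem 3

Couple all workflows through independent uniform variables $\omega_j$, with $j$ succeeding when $\omega_j$ is at most its success probability. Write $X(w)$ for the set of successes.

**Step 1: Signs.** Suppose $a$ overtakes $j$. If $a\to j$ is an arc of $G$, the outcome of $a$ is unchanged and that of $j$ can only improve. By induction along the workflow, $X$ can only grow. If it is not an arc, the outcome of $j$ is unchanged and that of $a$ can only worsen, so $X$ can only shrink.

By induction along $G$, all topological orders of $G$ give the same set $X^\star$, and $X(w)\subseteq X^\star$ for every $w$. Their common value $f^\star$ is therefore optimal.

**Step 2: Probes expose the gap.** Suppose $H\subseteq G$, and let $w$ be a topological order of $H$. We claim that

$$\nu\big(f^\star-f(w)\big)\le\sum_j\ \sum_{s:\ a_s\to j\in G}\big(f(w^+_{j,s})-f(w^-_{j,s})\big).\tag{9}$$

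We prove this for each fixed $\omega$, with $\Psi(X(\cdot))$ in place of $f$. By Step 1 every term on the right is nonnegative, and the left side is at most $\nu$. It suffices to find one term of size at least $\nu$ when $X(w)\ne X^\star$.

Choose $j\in X^\star\setminus X(w)$ with no $G$-ancestor in that set. No such ancestor is reachable from $j$ in $H$. Probes at $j$ therefore preserve the relative order of these ancestors, and hence their outcomes, which agree with $X^\star$. Among these probes, the outcome of $j$ depends only on which of its parents precede it.

Now $j$ fails in $w^-_{j,1}$, where it has the same predecessors as in $w$. It succeeds in $w^+_{j,r}$, where all its parents precede it. It has the same predecessors in $w^+_{j,s}$ and $w^-_{j,s+1}$. So for some $s$ it fails in $w^-_{j,s}$ and succeeds in $w^+_{j,s}$. Then $a_s$ is a parent of $j$, and $X$ grows strictly. By (2), this term is at least $\nu$. Averaging over $\omega$ proves (9).

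**Step 3: Regret raises the scores.** Condition on the past. Let $K$ be the probe kernel and $p_0$ the point mass at the starting order. The input to the last probe has law $p=\sum_{i\ge0}2^{-i-1}p_0K^i$. The played workflow has law $pK\le2p$.

Let $W_{t,aj}=\varsigma(Y_t-\xi_t)$ if the last probe tests $(a,j)$, and $W_{t,aj}=0$ otherwise. Its conditional mean is

$$\mu_{t,aj}=\frac1{2n^2}\,\mathbb E_{w\sim p}\sum_{s:\ a_s=a}\big(f(w^+_{j,s})-f(w^-_{j,s})\big).$$

By Step 1, $\mu_{t,aj}\le0$ unless $a\to j\in G$. While $H\subseteq G$, (9) and $pK\le2p$ give

$$\mathbb E\big[f^\star-f(w_t)\mid\text{past}\big]\le\frac{4n^2}{\nu}\sum_{a\to j\in G}\mu_{t,aj}.\tag{10}$$

**Step 4: Concentration.** We use the inequality of Freedman (1975). If a martingale starts at zero, has increments bounded by $3$, and has total conditional variance at most $v$, then it ever reaches absolute value $\theta$ with probability at most $2\exp(-\theta^2/(2v+2\theta))$.

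Here $|W_{t,aj}|\le2$, and a given pair is tested with probability at most $n^{-2}$. The inequality therefore applies to $\sum_t(W_{t,aj}-\mu_{t,aj})$ with $v=4T/n^2$, and it gives probability at most $2e^{-\ell}$. By a union bound, with probability at least $1-1/T$, every score stays within $\theta+C$ of the running sum of its means.

On this event no false arc is added, so $H\subseteq G$ throughout. An added arc is never tested again, so every score stays at most $\theta+C+1$. Hence $\sum_t\mu_{t,aj}\le2\theta+2C+1$ for each arc of $G$. Summing (10) gives the main term of the bound. The complementary event contributes at most $1$. ∎

### Proof of Theorem 4

Take the task

$$f(w)=\frac1{8(n-1)}\sum_{j=2}^n\mathbf 1[j-1\in S_j(w)].$$

Since $8f$ is also a width-one task, $\|f\|_\kappa\le B/8$.

Let $\varphi$ be the feature map of $\kappa$, and put

$$\Sigma_t=\lambda\Big(\lambda\,\mathrm{Id}+\sum_{i\le t}\varphi(w_i)\varphi(w_i)^\top\Big)^{-1},\qquad\text{so that}\qquad \sigma_t^2(w)=\langle\varphi(w),\Sigma_t\varphi(w)\rangle.$$

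Let $\mu_t^F$ be the posterior mean computed from exact values of a function $F$ in the Hilbert space. Then $F(w)-\mu^F_t(w)=\langle F,\Sigma_t\varphi(w)\rangle$. Since $\Sigma_t^2\preceq\Sigma_t$,

$$|F(w)-\mu_t^F(w)|\le\|F\|_\kappa\,\sigma_t(w).\tag{11}$$

In a round $t\le2^{n-1}$, some set $A\subseteq[n-1]$ differs from $S_n(w_i)$ for all $i<t$. Consider

$$F=\mathbf 1[S_n=A]=\mathbf 1[S_n\supseteq A]-\mathbf 1[S_n\supsetneq A].$$

This is a difference of two width-one tasks, so $\|F\|_\kappa\le2B$. It vanishes on all earlier queries, so $\mu^F_{t-1}=0$. By (11),

$$\bar\sigma:=\max_w\sigma_{t-1}(w)\ge\frac1{2B}.$$

Now apply (11) to $f$, and use $\sqrt{\beta_t}\ge B$. At a point of maximal variance, the upper confidence bound is at least $\frac78\sqrt{\beta_t}\,\bar\sigma$. At $w_t$ it is at most

$$\tfrac18+\tfrac98\sqrt{\beta_t}\,\sigma_{t-1}(w_t)\le\sqrt{\beta_t}\Big(\tfrac14\bar\sigma+\tfrac98\sigma_{t-1}(w_t)\Big).$$

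Since $w_t$ maximizes the upper confidence bound, $\sigma_{t-1}(w_t)\ge\frac59\bar\sigma\ge\frac5{18B}$. This proves the first inequality.

A workflow already played $i\ge1$ times has posterior variance at most $\lambda/i$. It can be played again only if $i\le(18/5)^2\lambda B^2\le13\lambda B^2$. The identity order is therefore played at most $1+13\lambda B^2$ times. Every other workflow loses at least $1/(8n)$, which proves the second inequality. ∎
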